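# No Room to Spare: Approximating the Median with ReLU Networks of Width Close to the Input Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a ReLU network can approximate the median of $d$ uniformly distributed inputs when its width is close to $d$. We find three regimes. At width $d-m$, the optimal mean squared error is $\Theta(m/d^2)$ at every depth above a constant. At width exactly $d$, constant depth already gives exponentially small error, and with three more neurons per layer the optimal error at depth $L$ is $L^{-\Theta(d)}$, for $L$ ranging from $C\log d$ to a fixed power of $d$. Finally, for $1\le s\le d/\log d$, the error at width $d+s$ first vanishes at depth $\Theta(d/s)$. All lower bounds allow arbitrary real weights. Since width $d$ and logarithmic depth compute the maximum exactly, this gives an exponential depth separation between the median and the maximum at equal width.

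## 1 Introduction

Order statistics are natural targets for studying what depth and width contribute to a neural network. The maximum has been examined in both the approximate and the exact setting [13, 14]. For the median, Dutta, Safran and Valiant [5] recently showed that constant depth and width $O(d)$ give error $\epsilon+\exp(-d^{\Omega(1)})$ on the unit hypercube. They also showed that width $d-1$ forces error $\Omega(d^{-5.5})$.

These two widths differ only by a constant factor, but that factor matters. Their construction carries its input from layer to layer and works on it with a linear number of additional neurons. A network of width $d+s$ that carries its input has only $s$ neurons left to work with. To gain more room it must forget something. This is easy for the maximum, where one comparison eliminates an input, but no single comparison eliminates a candidate for the median. This leads to our question:

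*How does the best possible error for the median depend on the number of neurons a layer has to spare?*

Let $\mathcal E(W,L)$ be the infimum of the mean squared error over ReLU networks of width at most $W$ and depth at most $L$. Our answer is as follows, where $c,C>0$ are absolute constants.

| Width $W$ | Depth $L$ | $\mathcal E(W,L)$ |
|---|---|---|
| $d-m$, $\ m\ge1$ | $L\ge C$ | $\Theta(m/d^2)$ |
| $d$ | $L\ge C$ | positive, at most $\exp(-d^{\Omega(1)})$ |
| $d+s$, $\ s\ge3$ | $C\log d\le L\le c\,(d/(s\log^3d))^{1/6}$ | $L^{-\Theta(d)}$ |
| $d+s$, $\ s\ge1$ | $L\le (d/4-2)/s$ | positive |
| $d+s$, $\ s\ge1$ | $L\ge C(d/s+\log d)$ | $0$, attained |

Section 2 fixes notation, Section 3 presents the constructions, Section 4 presents the lower bounds, and Section 5 lists what remains open. The proofs are in the appendices.

### Our contributions

- We show that the constant-depth approximation of [5] is possible at width exactly $d$, which is optimal (Theorem 3.1).
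- We determine the order of the optimal error at every width below $d$ (Theorem 4.1). At width $d-1$, this replaces $\Omega(d^{-5.5})$ by $\Theta(d^{-2})$.
- We show that narrow networks have an error floor that no choice of weights removes, and we identify it as $L^{-\Theta(d)}$ over a polynomial range of depths (Theorems 3.2 and 4.4).
- For $1\le s\le d/\log d$, we show that both exact computation and arbitrarily accurate approximation at width $d+s$ take depth $\Theta(d/s)$ (Corollary 4.3). It is asked in [5] whether the median is strictly harder than the maximum. For narrow networks, the answer is yes, by an exponential margin in depth.

### Additional related work

**Networks for the median.** Sorting networks give exact constructions of width $O(d)$ and depth $O(\log d)$ [1] or $O(\log^2d)$ [15]. Hong and Kratsios [7] use width $3d$ and depth $O(d)$, and Nagler [12] avoids sorting by subtracting two sums of largest entries. The lower bounds for the median in [5] are transferred or adapted from those for the maximum [13, 14], so they do not distinguish the two functions.

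**Narrow networks.** The least width for universal approximation on the cube is $d+1$ in the uniform norm [6] and $d$ in $L_p$ [9]. Vardi, Yehudai and Shamir [18] simulate wide networks by deeper narrow ones. Hanin and Sellke [6] exploit the fact that an inactive neuron makes a width-$d$ network lose a direction. Our depth lower bounds start from the same fact, but must also handle spare neurons and average-case error.

**Borrowed techniques.** Theorem 3.1 reuses the hashing idea of [5]. Our other constructions use near-sorting [1] and expander decoding in the style of [8, 16]. The lower bounds use Lewis weights [4, 10], a Bahadur-type representation [2], and results from convex geometry and concentration [3, 11, 17], each stated where it is needed.

## 2 Preliminaries and notation

**Notation.** We write $\mathcal R_r(\mathbf x)$ for the $r$-th smallest entry of $\mathbf x\in\mathbb R^d$, and set $\operatorname{med}=\mathcal R_k$ with $k=\lceil d/2\rceil$. Let $[z]_+=\max\{0,z\}$, and let $\operatorname{clip}_{[a,b]}(z)$ be the point of $[a,b]$ nearest to $z$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $d$ exceeds a sufficiently large absolute constant.

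**Neural networks.** We use the model of [5]: fully connected feed-forward networks with an affine output neuron and no skip connections. Width is the size of the largest hidden layer, and depth counts the hidden layers and the output layer. Weights are unrestricted. One ReLU neuron carries a nonnegative value across a layer, and two carry a signed value.

**Approximation error.** We study
$$\mathcal E(W,L)=\inf_{\mathcal N}\ \mathbb E_{\mathbf x\sim\mathcal U([0,1]^d)}\big[(\mathcal N(\mathbf x)-\operatorname{med}(\mathbf x))^2\big],$$
where $\mathcal N$ ranges over ReLU networks of width at most $W$ and depth at most $L$, and $L\ge2$.

## 3 Narrow networks for the median function

All of our constructions find a window $[\ell,u]$ that contains the median and few other inputs. With $w=u-\ell$, two layers then overwrite each input by
$$y_j=\big[w-[x_j-\ell]_+\big]_+=u-\operatorname{clip}_{[\ell,u]}(x_j),\qquad\text{so that}\quad \operatorname{med}(\mathbf x)=u-\mathcal R_{d+1-k}(\mathbf y).\tag{1}$$
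Most entries of $\mathbf y$ equal $0$ or $w$. A linear map can compress such a vector without loss, which frees space for the rest of the computation. The proofs for this section are in Appendix A.

### 3.1 Depth $O(1)$ and width $d$ median computation

Our first result uses a fixed window around $1/2$.

**Theorem 3.1.** *There is an absolute constant $L_0$ such that $\mathcal E(d,L_0)\le\exp(-d^{\Omega(1)})$. Moreover, $\mathcal E(d,L)\le\exp(-\Omega(d))$ for $L\ge C\log d$.*

### 3.2 Depth $L$ and width $d+3$ median computation

A fixed window misses the median with probability $\exp(-O(d))$. Three spare neurons let the network do better. It moves the ends of the window inward in steps of order $1/L$, clipping as it goes, and stops just before reaching the median. This fails only if a constant fraction of the inputs lie within two steps of each other.

**Theorem 3.2.** *For all $L\ge C\log d$, we have $\mathcal E(d+3,L)\le L^{-cd}$.*

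### 3.3 Depth $O(d/s+\log d)$ and width $d+s$ exact median computation

A window that never fails can be found with $O(d)$ comparisons, performed $s$ at a time. Our decompression procedure is continuous, so the resulting network is exact.

**Theorem 3.3.** *For every $s\ge1$, some ReLU network of width $d+s$ and depth $O(d/s+\log d)$ equals the median on all of $[0,1]^d$.*

## 4 Lower bounds for narrow networks

We begin below width $d$, where we sharpen [5, Theorem 4.9].

**Theorem 4.1.** *Let $1\le m<d$. Every network with measurable activations and at most $d-m$ neurons in its first hidden layer has mean squared error at least $cm/d^2$ for the median. Conversely, $\mathcal E(d-m,L_0)\le Cm/d^2$.*

Thus no choice of $d-m$ linear measurements improves by more than a constant factor on ignoring $m$ inputs. The proof, in Appendix B, reveals the median of a noisy copy of the input and then applies a Cramér–Rao-type argument.

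At width $d$ or more, the first layer need not lose information. The next theorem shows that unless the network is deep, some later layer must.

**Theorem 4.2.** *Let $s\ge0$ and suppose that $2sL+3\le\min\{r,d+1-r\}$. Every ReLU network $\mathcal N$ of width at most $d+s$ and depth at most $L$ satisfies*
$$\mathbb E_{\mathbf x\sim\mathcal U([0,1]^d)}\big[(\mathcal N(\mathbf x)-\mathcal R_r(\mathbf x))^2\big]\ge d^{-CdL}.$$

For nonnegative inputs, $\max\{a,b\}=[a]_++[b-a]_+$. Hence the maximum has an exact network of width $d$ and depth $\lceil\log_2d\rceil+1$. For the median, Theorems 3.3 and 4.2 give the following.

**Corollary 4.3.** *The least width at which a ReLU network computes the median exactly on $[0,1]^d$ is $d+1$. For $1\le s\le d/\log d$, the least depth for exact computation at width $d+s$ is $\Theta(d/s)$, and so is the least $L$ with $\mathcal E(d+s,L)=0$.*

At width $d+1$, the maximum therefore takes depth $O(\log d)$ and the median takes depth $\Theta(d)$. Our last result shows that the rate in Theorem 3.2 is optimal.

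**Theorem 4.4.** *If $s\ge0$ and $(s+1)L^6\log^3d\le cd$, then $\mathcal E(d+s,L)\ge L^{-Cd}$.*

Theorems 4.2 and 4.4 are proved in Appendix C by following a convex region on which the network has been affine so far. If $s+1$ neurons of the next layer can be switched off together, only $d-1$ remain, and the network loses a direction. Otherwise, freezing $O(s)$ directions keeps that layer affine too. While few directions are frozen, every coordinate can still be the median, so no direction is safe to lose.

For the sharp rate, the region may shrink only by a factor $1-O(1/L)$ per layer. We achieve this by tracking its distance from a random vertex of the cube.

## 5 Summary and future work

At fixed large depth, the optimal error for the median is polynomial at width $d-1$ and exponentially small at width $d$. Zero error first becomes possible at width $d+1$, where it takes linear depth.

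Some gaps remain. Our bounds on the size of the floor do not match for $s\le2$, for sublogarithmic depth, or between the range of Theorem 4.4 and depth $d/s$. Also, our separation from the maximum concerns widths $d+o(d/\log d)$. It says nothing about width $2d$, where both functions have exact networks of logarithmic depth.

## A Upper bound proofs

We clip every final output to $[0,1]$, so the mean squared error is at most the probability of a wrong answer. An entry of $\mathbf y\in[0,w]^n$ is *fractional* if it lies in $(0,w)$.

### A.1 Selection from a compressed vector

**Lemma A.1.** *There is $\beta_0>0$ such that the following holds for all large $n$. There are a nonnegative matrix $E$ with at most $n/4$ rows and a ReLU network of width $O(n)$ and depth $O(\log n)$ that maps $(E\mathbf y,w)$ to $\mathbf y$, whenever $w\ge0$ and $\mathbf y\in[0,w]^n$ has at most $\beta_0n$ fractional entries.*

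*Proof.* Split the entries into groups of 16, padding the last group with zeros. For each group $(y_0,\dots,y_{15})$, one row of $E$ records $z=\sum_j2^jy_j$. For $j=15,\dots,0$, the decoder sets
$$\hat y_j=[z-(2^j-1)w]_+-[z-2^jw]_+,\qquad z\leftarrow z-2^j\hat y_j.$$
This recovers every group without a fractional entry. So $\hat{\mathbf y}$ is wrong in at most $16\beta_0n$ positions.

To correct these, take a bipartite graph with $n$ left vertices of degree 23 and $\lfloor n/8\rfloor$ right vertices, in which every set of $j\le\alpha n$ left vertices has at least $21j$ neighbors. Such a graph exists for a small constant $\alpha$, because a random graph fails at size $j$ with probability at most $\binom nj\binom{23j}{2j}(Cj/n)^{2j}\le(C'j/n)^j$. The remaining rows of $E$ form its adjacency matrix $A$. Set $\beta_0=\alpha/32$.

In one correction round, the decoder adds to each $\hat y_i$ the median of the 23 entries of $A(\mathbf y-\hat{\mathbf y})$ indexed by the neighbors of $i$. A round takes constant depth and width $O(n)$.

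Let $S$ and $T$ be the sets of wrong positions before and after a round, with $0<|S|\le\alpha n/2$. Each $i\in T$ has at least 12 neighbors adjacent to $S\setminus\{i\}$. Take $T'\subseteq T$ of size $\min\{|T|,|S|\}$. By expansion, at most $4|S\cup T'|$ of the edges leaving $S\cup T'$ share their right endpoint with another such edge. Hence $12|T'|\le4|S|+4|T'|$, which gives $|T|\le|S|/2$. A correct $\hat{\mathbf y}$ is left unchanged, so $O(\log n)$ rounds suffice. ∎

**Proposition A.2.** *There is $\beta\in(0,1/2)$ such that, for every rank $r$, some ReLU network of width at most $d/2$ and depth $O(\log d)$ maps $(\mathbf y,w)$ to $\mathcal R_r(\mathbf y)$ whenever $\mathbf y\in[0,w]^d$ has at most $\beta d$ fractional entries.*

*Proof.* Fix a large constant $q$. Pad $\mathbf y$ with copies of $w$ and split it into $q$ blocks of length $n=\lceil d/q\rceil$. With $\beta=\beta_0/q$, Lemma A.1 applies to any $n$ of the entries. The first layer stores $w$ and the image of each block under $E$.

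Process the pairs $a<b$ in lexicographic order. For each pair, decode blocks $a$ and $b$ and sort their union in depth $O(\log n)$ and width $O(n)$ [1]. Then encode the lower half as block $a$ and the upper half as block $b$. This is selection sort on blocks, so it sorts the whole vector. Finally, decode the block containing position $r$.

The depth is $O(q^2\log d)$. The width is at most $qn/4+Cn$ with $C$ independent of $q$, which is below $d/2$ for large $q$. ∎

### A.2 Proof of Theorem 3.1

For logarithmic depth, use (1) with the window of length $\beta/2$ centered at $1/2$, followed by Proposition A.2. By Chernoff's bound, the window contains the median and at most $\beta d$ inputs, except with probability $e^{-\Omega(d)}$.

For constant depth, we may use step gates $\mathbb 1\{z>0\}$. Indeed, replace each by $[z/\delta]_+-[z/\delta-1]_+$. On any fixed input all gates are simulated exactly once $\delta$ is small, so the error converges as $\delta\to0$ by dominated convergence. We may also multiply $z\in[0,K]$ by a bit $b$, using $[z-K(1-b)]_+$.

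*A compaction gadget.* Fix $a>0$, and suppose that $\mathbf y\in[0,1]^g$, with $g\le d$, has at most $d^a$ fractional entries. Choose a prime $p=O(d^{2a})$ exceeding $d^{2a}/a$. Label the positions by distinct polynomials over $\mathbb F_p$ of degree at most $1/a$. Two labels agree on at most $1/a$ points, so some $\alpha\in\mathbb F_p$ gives distinct values to the labels of all fractional entries.

For each $(\alpha,b)\in\mathbb F_p^2$, the first layer sums the entries whose label takes value $b$ at $\alpha$. Two rounds of $O(\sqrt g)$ step gates find the integer part of each sum. A point $\alpha$ separates the fractional entries exactly when it maximizes the number of non-integer sums. We select the first maximizer by pairwise comparisons.

The fractional parts of its sums form a list of length $p$, consisting of the fractional entries of $\mathbf y$ and zeros. Their integer parts add up to the number of ones in $\mathbf y$. The gadget has constant depth and width $O(d^{4a}\sqrt g)$.

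*The network.* Use (1) with the window $1/2\pm d^{-0.45}$, and rescale $\mathbf y$ to $[0,1]^d$. Split the positions into groups of size $\lceil d^{0.45}\rceil$, the last possibly smaller, and split $(0,1)$ into $\lceil d^{0.42}\rceil$ equal cells. By Chernoff's bound, the following hold except with probability $\exp(-d^{\Omega(1)})$:

- the median is interior to the window;
- each group has at most $d^{0.01}$ fractional entries;
- each cell contains at most $d^{0.14}$ entries.

Apply the gadget to each group with $a=0.01$. This takes total width $O(d^{0.815})$ and yields a list of length $O(d^{0.57})$, together with the number of ones. Compare the list with all cell boundaries, in width $O(d^{0.99})$. The resulting counts identify the cell containing $\mathcal R_{d+1-k}(\mathbf y)$ and its rank within that cell.

Zero out the entries outside this cell and apply the gadget with $a=0.14$, in width $O(d^{0.845})$. Pairwise comparisons among the remaining $O(d^{0.28})$ numbers give the answer. The first two layers have width $d$ and all others have width $o(d)$. ∎

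### A.3 Proof of Theorem 3.2

Let $\alpha=\beta/4$, $n=\lfloor L/20\rfloor$ and $\eta=1/n$. Call $\mathbf x$ *good* if every closed interval of length $2\eta$ contains fewer than $\alpha d/2$ entries. A union bound over $n$ intervals of length $3\eta$ shows that $\mathbf x$ is good except with probability $n2^d(3\eta)^{\alpha d/2}\le L^{-cd}$. Assume that it is good.

Let $G(t)=\sum_j[x_j-t]_+$ and $A(t)=|\{j:x_j>t\}|$. Define $t_0=0$, $t_1=\eta$ and
$$t_{i+1}=t_i+\eta\operatorname{clip}_{[0,1]}\Big(\frac{G(t_{i-1})-G(t_i)}{\alpha\eta d}-\frac1{2\alpha}-1\Big).$$
The network stores the values $[x_j-t_i]_+$, the threshold $t_i$, and a register holding $G(t_{i-1})$. Two layers compute the step length in the register, using $\operatorname{clip}_{[0,1]}(z)=1-[1-[z]_+]_+$. A third layer updates all stored values. So each step takes three layers of width $d+2$.

We have
$$(t_i-t_{i-1})A(t_i)\le G(t_{i-1})-G(t_i)\le\eta A(t_{i-1}).$$
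If $t_{i+1}>t_i$ with $i\ge1$, then $A(t_{i-1})>(1/2+\alpha)d$, and goodness gives $A(t_{i+1})>(1+\alpha)d/2$. This bound also holds at $t_1$, so it holds at every threshold. In particular, $\ell=t_n$ satisfies $\ell<\operatorname{med}(\mathbf x)\le1$.

Some step must therefore be shorter than $\eta$. At the first such step, the left inequality gives $A(t_i)<(1/2+2\alpha)d$. Hence $A(\ell)<(1/2+2\alpha)d$.

Keep $\ell$ in a third spare neuron, and repeat the scan on the values $1-\ell-[x_j-\ell]_+$. For $t\le1-\ell$, their function $G$ differs by a constant from that of the good vector $\mathbf 1-\mathbf x$. By the analysis above, all thresholds of the scan on $\mathbf 1-\mathbf x$ are below $1-\operatorname{med}(\mathbf x)<1-\ell$. The two scans thus produce the same thresholds.

Write the last threshold as $1-u$. Then $u>\operatorname{med}(\mathbf x)$, and fewer than $(1/2+2\alpha)d$ inputs are below $u$. The stored vector is now the vector $\mathbf y$ of (1), and it has fewer than $4\alpha d=\beta d$ fractional entries. Proposition A.2 finishes the computation, with total depth $6n+O(\log d)\le L$. ∎

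### A.4 Proof of Theorem 3.3

We use the near-sorters of [1]. For each $\varepsilon>0$ and each $n$, there is a comparator network on $n$ wires, of depth $O_\varepsilon(1)$, whose output on any binary input differs from the sorted one in at most $\varepsilon n$ positions.

Let $\varepsilon=\beta/20$ and $r_\pm=k\pm\lfloor\beta d/4\rfloor$. Let $n_1$ be a power of two in $(\beta d/16,\beta d/8]$, and let $n_{j+1}=n_j/2$, ending at $1$. First near-sort all the wires $I_0=\{1,\dots,d\}$. Then, for each $r\in\{r_-,r_+\}$, near-sort the ranges $I_j=(r-n_j,r+n_j]$ in turn. The ranges for $r_-$ and $r_+$ are disjoint. Altogether this uses $O(d)$ comparators and depth $O(\log d)$.

On a binary input, let $e_j$ be the number of zeros entering $I_j$ minus the number of wires of $I_j$ with index at most $r$. Then
$$\big|e_{j+1}-\operatorname{clip}_{[-n_{j+1},\,n_{j+1}]}(e_j)\big|\le\varepsilon|I_j|.$$
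Since $|I_{j+1}|\le|I_j|/2$ and $\varepsilon|I_j|\le0.8n_{j+1}$, the inequality $e_j\ge2\varepsilon|I_j|$ passes from $j$ to $j+1$. So does $e_j\le-2\varepsilon|I_j|$. The last range is $\{r,r+1\}$. Thus wire $r$ outputs $0$ if the input has at least $r+2\varepsilon d$ zeros, and outputs $1$ if it has at most $r-2\varepsilon d$ zeros.

Comparators commute with thresholding. On real inputs, the value $\tau$ on wire $r$ therefore satisfies
$$|\{j:x_j<\tau\}|<r+2\varepsilon d,\qquad|\{j:x_j\le\tau\}|>r-2\varepsilon d.$$
So the values $\ell,u$ on wires $r_-,r_+$ satisfy $\ell\le\operatorname{med}(\mathbf x)\le u$, and at most $\beta d$ inputs lie strictly between them.

A layer of width $d+s$ performs $s$ disjoint comparisons by storing the $d$ wire values and $s$ terms $[a-b]_+$. The comparator network thus takes $O(d/s+\log d)$ layers. The two layers of (1) need one spare neuron, first for $\ell$ and then for $u$, because $w$ occurs in a fixed position among the other $d$ values. Now apply Proposition A.2. ∎

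## B Proof of Theorem 4.1

Here and in Appendix C we rescale the domain to $B=[-1,1]^d$, which changes errors by a factor of 4. Write $M=\operatorname{med}(\mathbf x)$ and $N(t)=|\{j:x_j\le t\}|$. For random variables, $\|\cdot\|$ denotes the $L_2$ norm.

**Lemma B.1.** *Every random variable $t\in[-1,1]$, possibly dependent on $\mathbf x$, satisfies*
$$\Big\|\tfrac{d+1}2(t-M)-(N(t)-k)\Big\|\le C\big(1+\|N(t)-k\|\big)^{3/4}.$$

*Proof.* Set $\mathcal R_0=-1$, $\mathcal R_{d+1}=1$ and $\Delta_n=\frac{d+1}2(\mathcal R_n-M)-(n-k)$. For $j=|n-k|\ge1$, the variable $|\mathcal R_n-M|/2$ has law $\mathrm{Beta}(j,d+1-j)$, so $\mathbb E\Delta_n^8\le Cj^4$. Hence $Y=\max_{n\ne k}|\Delta_n|/|n-k|^{3/4}$ satisfies $\mathbb EY^8\le C\sum_jj^{-2}\le C$.

For $n=N(t)$, the expression inside the norm lies between $\Delta_n$ and $\Delta_{n+1}+1$. Its absolute value is thus at most $1+Y(1+|n-k|)^{3/4}$. Apply Hölder's inequality. ∎

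### B.1 The upper bound

If $m>d/2$, a constant output has error $O(1/d)$. Otherwise, use Theorem 3.1 to approximate the median $t$ of the first $d-m$ inputs. Given $t$, the variable $N(t)-k$ is distributed as $\mathrm{Bin}(m,(1+t)/2)-m/2+O(1)$. Since $\mathbb Et^2=O(1/d)$, we get $\|N(t)-k\|^2=O(m)$. Lemma B.1 then gives $\|t-M\|^2=O(m/d^2)$.

### B.2 The lower bound for large $m$

The network computes a function $F$ that is invariant under translation by some $m$-dimensional subspace $V$. We may assume that $\|F\|<\infty$.

The $\ell_1$ Lewis weights of $V$ [4, 10] are numbers $h_j\in[0,1]$ with sum $m$, which vanish exactly on the coordinates where $V$ vanishes, such that
$$\max\{|v_j|:\mathbf v\in V,\ |\mathbf v|_h\le1\}=h_j,\qquad\text{where } |\mathbf v|_h^2=\sum_{j:h_j>0}v_j^2/h_j.$$

**A noisy median.** Let $y_j=x_j+h_j\xi_j/10$, where the $\xi_j$ are independent with density $\cos^2(\pi z/2)$ on $[-1,1]$ and distribution function $\Phi$. Let $J$ be the index attaining $\operatorname{med}(\mathbf y)$, and let $\epsilon_j=\operatorname{sign}(y_j-y_J)$. Let $\Omega$ be the event $|y_J|\le1/4$. Set $t=y_J$ on $\Omega$ and $t=0$ otherwise.

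The distribution functions of $y_j$ and $x_j$ agree on $[-0.9,0.9]$. Hence $\Pr(\Omega^c)\le e^{-cd}$ and $\mathbb Et^2\le C/d$. For the same reason, on $\Omega$ the signs are exchangeable given $t$. Their sum is $0$ or $1$, so $\mathbb E[\epsilon_i\epsilon_j\mid t,\Omega]\le0$ for $i\ne j$.

On $\Omega$ we have
$$N(t)-k=\sum_j\big(\mathbb 1\{x_j\le t\}-\mathbb 1\{y_j\le t\}\big).$$
Given $t$, $J$ and the signs, these terms are independent. For $j\ne J$, the $j$-th term has variance $O(h_j)$ and mean
$$\frac{c_1h_j\epsilon_j}{1-\epsilon_jt}=c_1h_j\epsilon_j+O(h_j|t|),\qquad c_1=\mathbb E[\xi_1]_+/10.$$
It follows that
$$\|N(t)-k\|^2\le C\Big(1+m+\sum_jh_j^2+m^2\,\mathbb Et^2\Big)\le Cm.\tag{2}$$

**Smoothing the boundary.** For $h_j>0$, let $\chi_j(z)=\operatorname{clip}_{[0,1]}(10(1-|z|)/h_j)$, and mark $j$ independently with probability $1-\chi_j(x_j)^2$. The marked set $S$ satisfies $\mathbb E|S|\le m/10$. Call $j$ *free* if $h_j>0$ and $j\notin S\cup\{J\}$.

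Condition on $\Omega$, $t$, $J$, the signs, $S$, and all non-free coordinates of $\mathbf x$. Write $\mathbb E'$ for the conditional expectation. The free coordinates are independent, with Lipschitz densities
$$\phi_j(z)\propto\chi_j(z)^2\,\Phi\big(10\epsilon_j(z-t)/h_j\big),$$
whose normalizing constants lie in $[1/2,2]$. Since $\int\Phi'^2/\Phi<\infty$, the score $\zeta_j=(\phi_j'/\phi_j)(x_j)$ satisfies $\mathbb E'\zeta_j=0$ and $\mathbb E'\zeta_j^2\le C/h_j$. Also, $\phi_j\ge c$ within distance $h_j/20$ of $t$.

**A test function.** Let $V'\subseteq V$ consist of the vectors vanishing on $S\cup\{J\}$. Its dimension is $m'\ge m-|S|-1$. Take a $|\cdot|_h$-orthonormal basis $(\mathbf b^l)$ of $V'$. For free $i$, put $\mathbf u^i=h_i^{-1}\sum_lb_i^l\mathbf b^l$ and $h_i'=u^i_i$. Then
$$0\le h_i'\le h_i,\qquad\sum_ih_i'=m',\qquad|\mathbf u^i|_h^2=h_i'/h_i.$$

Fix a smooth $\psi$ supported in $[-1/20,1/20]$ with $\psi(0)=1$ and $\int\psi=0$. Let $\psi_i(z)=\psi((z-t)/h_i)$. With all indices free, define
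$$T=\sum_ih_i'\frac{\psi_i'(x_i)}{\phi_i(x_i)}+\sum_{i\ne j}u_j^i\frac{\psi_i(x_i)}{\phi_i(x_i)}\zeta_j.$$
The function $T\prod_j\phi_j$ is the sum over $i$ of the derivative of $\psi_i\prod_{j\ne i}\phi_j$ in the direction $\mathbf u^i$. The estimator $\hat N=k+\frac{d+1}2(t-F)$ is constant in each of these directions. Integrating along lines gives $\mathbb E'[\hat NT]=0$.

Each of $\psi_i'/\phi_i$, $\psi_i/\phi_i$ and $\zeta_j$ has mean zero. By independence,
$$\mathbb E'[N(t)T]=\sum_ih_i'\psi_i(t)=m',\qquad\mathbb E'T^2\le C\sum_i\frac{h_i'^2}{h_i}+C\sum_ih_i|\mathbf u^i|_h^2\le Cm'.$$
Cauchy–Schwarz gives $\mathbb E'(N(t)-\hat N)^2\ge cm'$. Averaging, we obtain $\|N(t)-\hat N\|^2\ge cm$ for $m\ge4$. Together with Lemma B.1 and (2), this yields
$$\tfrac{d+1}2\|F-M\|\ge c\sqrt m-Cm^{3/8}.$$
This proves the lower bound when $m$ exceeds an absolute constant.

### B.3 The lower bound for bounded $m$

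It remains to show that $\|F-M\|^2\ge c/d^2$. Choose $\mathbf v\in V$ with $\sum_j|v_j|=1/10$. Since $F(\mathbf x+\mathbf v)=F(\mathbf x)$, we have
$$\mathbb E\big[\mathbb 1\{\mathbf x+\mathbf v\in B\}(M(\mathbf x+\mathbf v)-M(\mathbf x))^2\big]\le4\|F-M\|^2.$$
So it suffices to show that, with constant probability, $\mathbf x+\mathbf v\in B$ and the median moves by at least $c/d$. Call $i$ *fast* if $|v_i|>10/d$, and *medium* if $1/(20d)\le|v_i|\le10/d$. One of these two classes has $\sum|v_i|\ge1/40$.

Suppose that we condition on one or two consecutive order statistics lying in $[-1/2,1/2]$, on their indices, and on the side on which every other entry lies. The other entries are then independent and uniform on intervals of length at least $1/2$. Call $x_j$ *clear* if it is farther than $|v_j|+10/d$ from both ends of its interval. All of them are clear with probability at least $\prod_j(1-4|v_j|-40/d)\ge c$.

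*Medium case.* There are at least $d/400$ medium indices. With constant probability, the median lies in $[-1/2,1/2]$, it is attained at a medium index $i$, and all other entries are clear. Then $\mathbf x+\mathbf v\in B$, and the median moves by $|v_i|\ge1/(20d)$.

*Fast case.* Fix a fast $i$. Let $a<b$ have ranks $k-1$ and $k$ among the other $d-1$ entries, so that $M=\operatorname{clip}_{[a,b]}(x_i)$. At least $0.9d$ indices satisfy $|v_j|\le1/d$. With constant probability, $a$ and $b$ are attained at such indices, they lie in $[-1/2,1/2]$, their difference is in $[3/d,4/d]$, and the remaining $d-3$ entries are clear.

Given this, the segment from $x_i$ to $x_i+v_i$ covers $[a-1/d,b+1/d]$ with probability at least $(|v_i|-6/d)/2\ge|v_i|/5$. In that event, $\mathbf x+\mathbf v\in B$ and the median moves by at least $2/d$. These events are disjoint for different $i$, since $i$ is the only fast index whose segment contains $M(\mathbf x)$. Summing over fast indices completes the proof. ∎

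## C Proofs of the error floors

Let $\mu=2^{-d}\operatorname{vol}$. "Symmetric" means symmetric about the origin. Pad every hidden layer to exactly $d+s$ neurons by adding neurons with constant preactivation 1.

### C.1 Blind regions

A compact convex set $R\subseteq B$ is *blind* if there is a unit vector $\mathbf v$ such that $\mathcal N$ is constant on every segment of $R$ parallel to $\mathbf v$. This holds if $\mathcal N$ is affine on $R$. It also holds if all preactivations of some layer are affine on $R$ and $s+1$ of them are nonpositive there. In that case, take $\mathbf v$ in the common kernel of the linear parts of the other $d-1$.

**Lemma C.1.** *Let $R$ be blind and let $0<\gamma\le1$. Suppose that, for every $i$, the function $x_i-\mathcal R_r(\mathbf x)$ takes both a value at least $\gamma$ and a value at most $-\gamma$ on $R$. Then*
$$\mathbb E(\mathcal N-\mathcal R_r)^2\ge2^{-Cd}\big(\gamma^d\mu(R)\big)^6.$$

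*Proof.* Assume $\mu(R)>0$, and choose $i$ with $|v_i|\ge d^{-1/2}$. Split $R$ into $R^+,R^0,R^-$ according to the sign of $x_i-\mathcal R_r(\mathbf x)$. Contracting $R$ by the factor $\gamma/5$ toward either of the given points shows that $\mu(R^\pm)\ge\nu:=(\gamma/5)^d\mu(R)$.

Let $\xi=\nu/(16d^3)$. Let $Z\subseteq B$ be the set where two other coordinates are within $2\xi$ of $x_i$. Then $\mu(Z)\le2d^2\xi^2=\xi\nu/(8d)$. Between a point of $R^+$ and a point of $R^-$, at least two coordinates change sides relative to $x_i$. Hence $R^+\setminus Z$ and $R^-$ are at distance at least $\xi$.

By the isoperimetric inequality of [11], if two measurable subsets of a convex body $R$ are at distance at least $\xi$, then the rest of $R$ has volume at least $\xi/\operatorname{diam}(R)$ times the smaller of their volumes. Therefore $\mu(R^0)+\mu(Z)\ge\xi\nu/(4\sqrt d)$, and so $\mu(R^0)\ge\nu^2/(128d^4)$.

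The set $R^0$ is a union of at most $2^d$ convex sets, according to which coordinates lie below $x_i$. Let $P$ be the largest. On a chord of $P$ of length $\lambda$ parallel to $\mathbf v$, the network is constant while $\mathcal R_r=x_i$. The squared error on that chord integrates to at least $\lambda^3/(12d)$. The projection of $B$ along $\mathbf v$ has area at most $2^{d-1}\sqrt d$. By Hölder's inequality, the mean squared error is at least $\mu(P)^3/(3d^2)$. ∎

From now on, $\theta=1/(2d)$. For an affine function $g_j$, we write $f_j$ for its linear part and $\|f_j\|_Q=\max_Qf_j$.

**Lemma C.2.** *Let $Q$ be a symmetric convex body.*

*(a) Given fewer than $d$ affine functions, every translate of $Q$ contains a translate of $2\theta Q$ on which none of them changes sign.*

*(b) Given $2s+1<d$ affine functions $g_j$, there is $\mathbf z$ with $\mathbf z+\theta Q\subseteq Q$ such that $s+1$ of them have the following property: whenever $g_j(\mathbf x)\le\theta\|f_j\|_Q$, we have $g_j\le0$ on $\mathbf x+\mathbf z+\theta Q$.*

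*Proof.* Ball's theorem [3] states that, given $n$ hyperplanes, $Q$ contains a translate of $Q/(n+1)$ whose interior meets none of them. This gives (a). For (b), apply (a) to the functions $f_j$ to obtain $\mathbf z+2\theta Q\subseteq Q$ with $|f_j(\mathbf z)|\ge2\theta\|f_j\|_Q$ for all $j$. After possibly negating $\mathbf z$, at least $s+1$ indices satisfy $f_j(\mathbf z)\le-2\theta\|f_j\|_Q$. ∎

### C.2 Proof of Theorem 4.2

Set $\lambda=1/(24d)$, $\rho_l=(\theta\lambda)^l/2$ and $\kappa_l=\lambda\rho_L(\theta^2\lambda)^l$. We maintain a point $\mathbf p$ with $\mathbf p+\kappa_lB\subseteq\kappa_0B$ and a subspace $U$ of codimension at most $2sl$, such that the first $l$ hidden layers are affine on
$$X_l=\mathbf p+\rho_l(B\cap U)+\kappa_lB\subseteq B.$$
Initially $\mathbf p=\mathbf 0$ and $U=\mathbb R^d$.

Let $g_j$ be the affine functions that give the preactivations of layer $l+1$ on $X_l$, and let $Q=\lambda(X_l-\mathbf p)$. Call neuron $j$ *low* if $g_j(\mathbf p)\le\theta\|f_j\|_Q$. All other neurons are positive on $\mathbf p+\theta Q$.

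If at most $2s$ neurons are low, intersect $U$ with the kernels of their linear parts. By Lemma C.2(a), there is a cube $\mathbf p'+\kappa_{l+1}B\subseteq\mathbf p+\theta\lambda\kappa_lB$ on which none of them changes sign. The resulting $X_{l+1}$ lies in $\mathbf p+\theta Q$ and satisfies the invariant.

Otherwise, choose $2s+1$ low neurons and let $U'$ be the intersection of $U$ with their kernels. With $\mathbf z$ from Lemma C.2(b), the set
$$R=\mathbf p+\mathbf z+\theta Q+\tfrac12\rho_l(B\cap U')\subseteq X_l$$
is blind, and we stop. If we pass all hidden layers without stopping, then $\mathcal N$ is affine on $X_l$. The same set is then blind with $\mathbf z=\mathbf 0$ and $U'=U$.

In either case, $U'$ has codimension at most $2sL+1$, and $\|\mathbf p+\mathbf z\|_\infty\le3\lambda\rho_l$. Since $R$ contains a translate of $\theta\lambda\kappa_lB$, we also have $\mu(R)\ge d^{-CdL}$.

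Fix $i$. The space $U'\cap\{q_i=0\}$ has dimension $n\ge d-2sL-2\ge\max\{r,d+1-r\}$. Multiply a basis matrix of this space by the inverse of an $n\times n$ submatrix of largest absolute determinant. The result contains an identity submatrix, and by Cramer's rule all its entries lie in $[-1,1]$. Summing its columns and dividing by $d$ gives $\mathbf q\in B\cap U'$ with $q_i=0$ and with $n$ coordinates equal to $1/d$.

At the point $\mathbf p+\mathbf z+\rho_l\mathbf q/2\in R$, these $n$ coordinates exceed $x_i$ by at least $\rho_l(1/(2d)-6\lambda)=\rho_l/(4d)$. Hence so does $\mathcal R_r$. Replacing $\mathbf q$ by $-\mathbf q$ reverses the sign. Apply Lemma C.1 with $\gamma=\rho_l/(4d)$. ∎

### C.3 Distance from a random vertex

For a nonempty compact convex set $K$, define
$$D(K)=\mathbb E\operatorname{dist}(\boldsymbol\sigma,K),$$
where $\boldsymbol\sigma$ is uniform on $\{-1,1\}^d$ and the distance is Euclidean. The distance to $K$ is convex and 1-Lipschitz, so Talagrand's inequality [17] gives
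$$\Pr\big[|\operatorname{dist}(\boldsymbol\sigma,K)-D(K)|\ge t\big]\le Ce^{-ct^2}.\tag{3}$$

**Lemma C.3.** *Let $K\subseteq B$ be nonempty, compact, convex and symmetric.*

*(a) If $n\ge2$ compact convex sets cover $K$, then one of them, $P$, is nonempty and satisfies $D(P)\le D(K)+C\sqrt{\log n}$.*

*(b) If $U$ is a subspace of codimension at most $n$, then $D(K\cap U)\le D(K)+C\sqrt{n\log d}$.*

*(c) For $0<\kappa<1$, we have $\mu(K+\kappa B)\ge2^{-d}\kappa^{C\sqrt d\,(D(K)+1)}$.*

*Proof.* (a) Discard the empty sets. We have $\min_j\operatorname{dist}(\boldsymbol\sigma,P_j)\le\operatorname{dist}(\boldsymbol\sigma,K)$. By (3) and a union bound, $\mathbb E\max_j(D(P_j)-\operatorname{dist}(\boldsymbol\sigma,P_j))\le C\sqrt{\log n}$. Combining the two gives the claim.

(b) Assume $n\ge1$. By the volumetric covering bound in the quotient by $U$, at most $(3d)^n$ translates of $U+K/d$ cover $K$. By (a), one of them meets $K$ in a set $P$ with $D(P)\le D(K)+C\sqrt{n\log d}$.

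The set $P'=(P-P)/2$ lies in $K\cap(U+K/d)$. It satisfies $D(P')\le D(P)$, because
$$2\operatorname{dist}(\boldsymbol\sigma,P')\le\operatorname{dist}(\boldsymbol\sigma,P)+\operatorname{dist}(-\boldsymbol\sigma,P).$$
Finally, each point $\mathbf u+\mathbf z/d\in P'$, with $\mathbf u\in U$ and $\mathbf z\in K$, is within $2/\sqrt d$ of $\mathbf u/(1+1/d)\in K\cap U$.

(c) Let $\Pi$ be the nearest-point map onto $K$. It is 1-Lipschitz and is the gradient of a convex function. Its Jacobian is therefore almost everywhere symmetric, with eigenvalues $\lambda_j\in[0,1]$. The map $\mathbf x\mapsto(1-\kappa)\Pi(\mathbf x)+\kappa\mathbf x$ is injective and sends $B$ into $K+\kappa B$. Its Jacobian determinant is
$$\prod_j\big(\lambda_j+\kappa(1-\lambda_j)\big)\ge\kappa^{\sum_j(1-\lambda_j)}=\kappa^{H(\mathbf x)},\qquad H(\mathbf x)=\operatorname{div}(\mathbf x-\Pi(\mathbf x)).$$

Let $\mathbf X$ have density $\prod_j\cos^2(\pi x_j/2)\le1$ on $B$. The area formula and Jensen's inequality give $\operatorname{vol}(K+\kappa B)\ge\kappa^{\mathbb EH(\mathbf X)}$. Each coordinate of $\mathbf X$ has Fisher information $\pi^2$. Integration by parts and Cauchy–Schwarz thus give
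$$\mathbb EH(\mathbf X)\le\pi\sqrt d\,\big(\mathbb E\operatorname{dist}(\mathbf X,K)^2\big)^{1/2}.$$
Couple $\mathbf X$ with a uniform $\boldsymbol\sigma$ so that $\mathbb E[\boldsymbol\sigma\mid\mathbf X]=\mathbf X$. By convexity and (3), $\mathbb E\operatorname{dist}(\mathbf X,K)^2\le D(K)^2+C$. ∎

### C.4 Proof of Theorem 4.4

**Finding a blind region.** Set $\eta=1/(2L)$, $\rho_l=1-(l+1)\eta$ and $\kappa_l=\theta^{2l}\eta/10$. We maintain a point $\mathbf p$ with $\mathbf p+\kappa_lB\subseteq\kappa_0B$ and a symmetric compact convex set $K\subseteq B$ with $D(K)\le Cl\sqrt{(s+1)\log d}$, such that the first $l$ hidden layers are affine on
$$X_l=\mathbf p+\rho_lK+\kappa_lB\subseteq B.$$
Initially $\mathbf p=\mathbf 0$ and $K=B$.

Let $g_j$ be the preactivations of layer $l+1$ on $X_l$, and let $Q=\kappa_lB$. Call neuron $j$ *low* at $\mathbf q\in K$ if $g_j(\mathbf p+\rho_{l+1}\mathbf q)\le\theta\|f_j\|_Q$, and *high* if the reverse weak inequality holds. Consider the following compact convex subsets of $K$:

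- for each set $S$ of $2s+1$ neurons, the set $P_S$ of points at which all neurons of $S$ are low, and its reflection $-P_S$;
- for each set $S$ of $4s$ neurons, the symmetric set $K_S$ of points $\mathbf q$ such that all neurons outside $S$ are high at both $\mathbf q$ and $-\mathbf q$.

These $d^{O(s+1)}$ sets cover $K$. By Lemma C.3(a), the value of $D$ on one of them is at most $D(K)+C\sqrt{(s+1)\log d}$. Let $S$ be its set of neurons, and let $U=\bigcap_{j\in S}\ker f_j$.

If the chosen set is $K_S$, replace $K$ by $K_S\cap U$. Lemma C.3(b) gives the required bound on $D$. By Lemma C.2(a), there is a cube $\mathbf p'+\kappa_{l+1}B\subseteq\mathbf p+\theta Q$ on which no neuron of $S$ changes sign. On the resulting $X_{l+1}\subseteq X_l$, the neurons in $S$ keep their signs and all others are nonnegative. So the invariant continues.

If the chosen set is $P_S$ or $-P_S$, put $P=P_S$ and $K'=K\cap U$, noting that $D(P_S)=D(-P_S)$. With $\mathbf z$ from Lemma C.2(b) and $\rho=\rho_{l+1}$, the set
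$$R=\mathbf p+\mathbf z+\rho P+\eta K'+\theta\kappa_lB\subseteq X_l$$
is blind, and we stop. If we pass all hidden layers, the same set is blind with $\mathbf z=\mathbf 0$ and $P=K'=K$.

In either case, $\|\mathbf p+\mathbf z\|_\infty\le\eta/10$. Let $K_i'=K'\cap\{q_i=0\}$. By Lemma C.3(b), the values $D(P)$, $D(K')$ and $D(K_i')$ are all at most
$$\Delta:=CL\sqrt{(s+1)\log d}\le\frac{c'\sqrt d}{L^2\log d}.\tag{4}$$
Here $\Delta\ge1$, and $c'$ can be made arbitrarily small through the constant in the theorem's hypothesis.

**Its volume.** The set $R$ contains a translate of $\eta(K'+\kappa B)$, where $\kappa=\theta\kappa_l/\eta\ge d^{-CL}$. Lemma C.3(c) and (4) give
$$\mu(R)\ge(\eta/2)^d\exp\big(-CL\log d\cdot\sqrt d\,\Delta\big)\ge L^{-Cd}.$$

**Every coordinate crosses the median.** Fix $i$ and let $b=c_2\eta^2$, where $c_2$ is a small constant chosen below. By (4), we may assume that $\Delta\le b\sqrt d$.

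By the standard lower bound on binomial tails, $\boldsymbol\sigma$ has at least $(1/2+b)d$ entries equal to $1$ with probability at least $ce^{-Cb^2d}$. By (3), some such $\boldsymbol\sigma$ is within distance $C_1b\sqrt d$ of both a point $\mathbf q\in P$ and a point $\mathbf q'\in K_i'$. The constant $C_1\ge1$ does not depend on $c_2$.

The number of coordinates in which $\mathbf q$ or $\mathbf q'$ differs from $\boldsymbol\sigma$ by more than $\eta/4$ is at most $32C_1^2b^2d/\eta^2$. For $c_2=1/(64C_1^2)$, this equals $bd/2$.

Consider $\mathbf x=\mathbf p+\mathbf z+\rho\mathbf q+\eta\mathbf q'\in R$. Since $q_i'=0$, we have $x_i\le\rho+\eta/10$. On the other hand, at least $(1+b)d/2\ge d/2+1$ coordinates of $\mathbf x$ are at least
$$(\rho+\eta)(1-\eta/4)-\eta/10\ge\rho+0.65\,\eta.$$
Thus $\operatorname{med}(\mathbf x)-x_i\ge\eta/2$. Starting instead from a vertex with at least $(1/2+b)d$ entries equal to $-1$ gives a point of $R$ with $x_i-\operatorname{med}(\mathbf x)\ge\eta/2$.

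Lemma C.1 with $\gamma=1/(4L)$ now bounds the error from below by $L^{-Cd}$. ∎
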